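# Hypervolume Knowledge Gradient by Continuity: A Short Proof of Sample Average Convergence with the Sharp Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hypervolume Knowledge Gradient (HV-KG) is maximized in practice by replacing an expectation with an average over $N$ fixed Gaussian samples. The main theorem of Daulton et al. (2023) states that the resulting values and maximizers converge almost surely, and that a maximizer misses the optimal set by a given distance with probability exponentially small in $N$. We give a short, elementary proof that uses only two properties of the integrand: continuity and polynomial growth. It establishes both almost sure statements for any number $M$ of objectives, and the exponential rate for $M\le2$. For $M\ge3$ the exponential rate is false. We prove the rate $\exp(-cN^{2/M})$ instead, and give an example showing that the exponent $2/M$ cannot be improved.

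## 1. Introduction

Multi-objective Bayesian optimization chooses expensive experiments by maximizing an acquisition function. HV-KG scores an experiment by how much it is expected to enlarge the hypervolume attainable under the posterior mean. This expectation has no closed form in general, so one maximizes a *sample average approximation* (SAA). Theorem 7.1 of Daulton et al. (2023) is the guarantee for this substitution.

The published proof goes through an inclusion–exclusion formula, a Lipschitz estimate proved by cases, the envelope theorem, Borell's inequality, and general results on SAA. None of these is needed. The integrand is a maximum of continuous functions over a compact set, so it is continuous. It is the volume of a subset of a cube whose side grows linearly in the Gaussian sample, so it grows at most like an $M$-th power. These two observations suffice.

The second observation also exposes an error. An $M$-th power of a Gaussian has heavier than exponential tails when $M\ge3$, and a single large sample can then displace the maximizer. The theorem therefore cannot be proved exactly as printed. We prove it in full for $M\le2$, and for $M\ge3$ we replace its rate by the best possible one.

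**Contributions**

1. We prove the convergence theorem from dominated convergence, Markov's inequality and the Borel–Cantelli lemma. The whole proof is Appendix A.1.
2. We weaken the assumption on the prior from continuous differentiability to continuity.
3. We refute the exponential rate for every $M\ge3$ and determine the correct power of $N$.

## 2. Preliminaries

### 2.1. Hypervolume

Fix a reference point $r\in\mathbb R^M$. The hypervolume of $y_1,\dots,y_p\in\mathbb R^M$ is

$$\mathrm{HV}(y_1,\dots,y_p)=\operatorname{vol}\bigcup_{j=1}^p[r,y_j],$$

where $[r,y]=\{w: r\le w\le y \text{ coordinatewise}\}$ may be empty. We write $u_+=\max(u,0)$, and $|\cdot|$ for the Euclidean norm.

### 2.2. Gaussian Process Lookahead

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\boldsymbol f:\mathcal X\to\mathbb R^M$ have a Gaussian process (GP) prior with continuous mean and covariance functions. The objectives may be correlated. Given finitely many observations $\mathcal D$, the posterior mean $\mu_{\mathcal D}$ and covariance $K_{\mathcal D}$ are again continuous.

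A batch $x\in T:=\mathcal X^q$ yields $k=qM$ scalar observations, with predictive covariance $V(x)=K_{\mathcal D}(x,x)+\sigma^2I$. Let $L(x)$ be the Cholesky factor of $V(x)$. After observing the batch, the posterior mean at a design $z$ is

$$\mu_{\mathcal D}(z)+S(z,x)\,\epsilon,\qquad S(z,x):=K_{\mathcal D}(z,x)L(x)^{-\top},\qquad \epsilon\sim\mathcal N(0,I_k). \tag{1}$$

This is the update used by Daulton et al. (2023, Appendix B.1.2). It requires $L(x)$ to be invertible, so we take $\sigma>0$; any continuous, positive definite $V$ would serve equally well. Cholesky factorization and inversion are continuous on positive definite matrices, so $S$ is continuous. Appendix B treats singular $V$.

### 2.3. HV-KG and Its Sample Average

Fix the size $N_p\ge1$ of the approximate Pareto set, and define

$$G(x,\epsilon)=\max_{z_1,\dots,z_{N_p}\in\mathcal X}\mathrm{HV}\Big(\big(\mu_{\mathcal D}(z_j)+S(z_j,x)\epsilon\big)_{j=1}^{N_p}\Big). \tag{2}$$

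Repeated designs are allowed, so the maximum covers all sets of at most $N_p$ designs. Let $\psi^*$ be the same maximum before the update, a constant. For i.i.d. samples $\epsilon_1,\epsilon_2,\ldots\sim\mathcal N(0,I_k)$, HV-KG and its SAA are

$$\alpha(x)=\mathbb E\,G(x,\epsilon)-\psi^*,\qquad \hat\alpha_N(x)=\frac1N\sum_{i=1}^NG(x,\epsilon_i)-\psi^*.$$

Put $\alpha^*=\max_T\alpha$ and $\mathcal X^*=\arg\max_T\alpha$, and let $x_N^*$ be any measurable choice of maximizer of $\hat\alpha_N$. These maxima exist by Lemma A.1.

## 3. Related Work

The closest work is Daulton et al. (2023). We know of no other proof of their theorem, and of no earlier report that its rate fails. Their argument follows Balandat et al. (2020), who obtain such results for Lipschitz utilities and the single-objective knowledge gradient by way of Homem-de-Mello (2008). Daulton et al. (2020; 2021) use Lipschitz estimates to prove almost sure convergence for expected hypervolume improvement.

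Exponential rates for general SAA problems are known under exponential moment conditions (Kaniovski et al., 1995; Shapiro and Xu, 2008; Xu, 2010). For heavier tails, Lacker (2016) and Jiang et al. (2020) obtain polynomial rates. Nguyen et al. (2026) give a recent account of the standard passage from uniform error bounds to optimal values and solutions.

Our techniques are classical. The covering by local suprema is due to Wald (1949) and Jennrich (1969); once Lemma A.1 is known, Jennrich's uniform law already gives the almost sure statements. Lemma A.2 is a simplified form of a standard truncation bound (Nagaev, 1969; Bakhshizadeh et al., 2020, Theorem 1), which we prove in full. Our lower bound uses the "one big jump" mechanism from the same literature. What we add is the reduction of the HV-KG theorem to these ideas, the corrected rate, and the counterexamples.

## 4. Convergence of the Sample Average Approximation

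### 4.1. The Convergence Theorem

Throughout, let

$$\gamma=\min(1,\,2/M).$$

**Theorem 4.1.** *In the setting of Section 2:*

*(i) $\hat\alpha_N(x_N^*)\to\alpha^*$ almost surely.*

*(ii) $\operatorname{dist}(x_N^*,\mathcal X^*)\to0$ almost surely.*

*(iii) For each $\delta>0$ there are $K<\infty$ and $c>0$ such that, for all $N\ge1$,*

$$\mathbb P\big(\operatorname{dist}(x_N^*,\mathcal X^*)\ge\delta\big)\le Ke^{-cN^\gamma}.$$

For $M\le2$ we have $\gamma=1$, and this is all of Theorem 7.1 of Daulton et al. (2023), under weaker hypotheses. For $M\ge3$, parts (i) and (ii) are theirs, while (iii) has $N^{2/M}$ where they state $N$.

### 4.2. Sharpness of the Rate

That change is unavoidable.

**Theorem 4.2.** *Let $M\ge2$, $N_p\ge1$ and $q=1$. There are a model on $\mathcal X=[0,1]$ and a constant $C<\infty$ such that, for all $N\ge1$ and every choice of $x_N^*$,*

$$\mathbb P\big(\operatorname{dist}(x_N^*,\mathcal X^*)\ge\tfrac14\big)\ge e^{-CN^{2/M}}.$$

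*The model has independent GP priors with constant means and continuously differentiable covariances, and noise variance $1$. In particular, Theorem 7.1(iii) of Daulton et al. (2023) is false for every $M\ge3$.*

One faulty step in the published proof is its Lemma B.2, which asserts that the maximal hypervolume of a GP has an everywhere finite moment generating function. To see that it fails, take $r=0$ and let the objectives be constant functions with independent standard normal values $\xi_m$. The maximal hypervolume is $\prod_m(\xi_m)_+$. Its moment generating function is infinite for $t\ge1$ when $M=2$, and for all $t>0$ when $M\ge3$. The lemma's proof drops an $M$-th root when it applies Borell's inequality. The proof of Theorem 7.1 also treats the Lipschitz modulus of $G$ as linear in $\epsilon$, although the estimate available for it has degree $M$.

## 5. Discussion

Our proof uses the definition of $G$ only through Lemma A.1. The conclusions of that lemma survive clamping $G-\psi^*$ at zero, dividing by a continuous positive cost, and enlarging the compact decision space by objective indices or by fidelities on which the model depends continuously. Theorem 4.1 therefore also covers the decoupled and multi-fidelity forms of HV-KG under these conditions.

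Theorem 4.2 concerns the worst case. Its kernels have rank one, which the original hypotheses allow, and particular models may converge faster. We have not considered quasi-Monte Carlo samples.

## A. Theoretical Results

### A.1. Proof of the Convergence Theorem

Lemma A.1 records the two properties of the integrand, and Lemma A.2 bounds the tail of one scalar sum. Compactness then reduces the theorem to finitely many such sums.

**Lemma A.1.** *The function $G$ is continuous, and $0\le G(x,\epsilon)\le C(1+|\epsilon|)^M$ for some constant $C$. Consequently $\alpha$ is continuous.*

*Proof.* Changing the $y_j$ changes $\mathrm{HV}$ by at most the total volume of the symmetric differences between the old and new boxes, so $\mathrm{HV}$ is continuous. Thus $G$ is the maximum of a jointly continuous function over the fixed compact set $\mathcal X^{N_p}$, and is continuous. Since $\mu_{\mathcal D}$ and $S$ are bounded, all boxes in (2) lie in one cube with corner $r$ and side a constant times $1+|\epsilon|$. This gives the bound. Dominated convergence gives the last claim. ∎

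**Lemma A.2.** *Let $h$ be measurable, with $|h(\epsilon)|\le C(1+|\epsilon|)^M$ and $\mathbb E\,h(\epsilon)<0$. Then there are $K<\infty$ and $c>0$ such that, for all $N\ge1$,*

$$\mathbb P\Big(\sum_{i=1}^Nh(\epsilon_i)\ge0\Big)\le Ke^{-cN^\gamma}.$$

*Proof.* Write $Z=h(\epsilon)$ and $\mathbb EZ=-\beta$. Since $M\gamma\le2$, we have $|Z|^\gamma\le 2C^\gamma(1+|\epsilon|^2)$. So for some $a>0$, both

$$A=\mathbb E\,e^{2a|Z|^\gamma}\quad\text{and}\quad B=\mathbb E\big[Z^2e^{a|Z|^\gamma}\big]$$

are finite. Put $t=\min(a,\beta/(2B))$, $\lambda=tN^{\gamma-1}\le t$, and $Y=\min(Z,N)$. Then $Y\le Z$, $|Y|\le|Z|$, and $\lambda Y_+\le\lambda N^{1-\gamma}|Z|^\gamma\le a|Z|^\gamma$. Taylor's inequality $e^u\le1+u+u^2e^{u_+}$ gives

$$\mathbb E\,e^{\lambda Y}\le1-\lambda\beta+\lambda^2B\le e^{-\lambda\beta/2}.$$

If the sum is nonnegative, then either some term exceeds $N$ or the truncated sum is nonnegative. Applying Markov's inequality to each case,

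$$\mathbb P\Big(\sum_{i=1}^Nh(\epsilon_i)\ge0\Big)\le N\,\mathbb P(Z>N)+\big(\mathbb E\,e^{\lambda Y}\big)^N\le NAe^{-2aN^\gamma}+e^{-t\beta N^\gamma/2}.$$

The claim follows because $Ne^{-aN^\gamma}$ is bounded. ∎

**Proof of Theorem 4.1.** Let $\Delta_N=\sup_T|\hat\alpha_N-\alpha|$. We first show that for each $\eta>0$ there are $K<\infty$ and $c>0$ with

$$\mathbb P(\Delta_N\ge\eta)\le Ke^{-cN^\gamma}\qquad\text{for all }N\ge1. \tag{3}$$

Put $H(x,\epsilon)=G(x,\epsilon)-\mathbb E\,G(x,\cdot)$. For an open ball $U$ in $T$, define

$$h_U^\pm(\epsilon)=\sup_{x\in U}\big(\pm H(x,\epsilon)\big)-\eta .$$

By Lemma A.1, these functions are lower semicontinuous, hence measurable, and are bounded in absolute value by a constant times $(1+|\epsilon|)^M$, uniformly in $U$. As $U$ shrinks to its center, dominated convergence gives $\mathbb E\,h_U^\pm\to-\eta$. By compactness, $T$ is covered by finitely many balls with $\mathbb E\,h_U^+<0$ and $\mathbb E\,h_U^-<0$. If $\Delta_N\ge\eta$, then $\sum_{i\le N}h_U^\pm(\epsilon_i)\ge0$ for one of these balls and one sign. Lemma A.2 and a union bound give (3).

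The bound (3) is summable in $N$, so $\Delta_N\to0$ almost surely by Borel–Cantelli. By the definition of a maximizer,

$$|\hat\alpha_N(x_N^*)-\alpha^*|\le\Delta_N,\qquad \alpha^*-\alpha(x_N^*)\le2\Delta_N. \tag{4}$$

The first inequality proves (i). For $\delta>0$, the continuous function $\alpha^*-\alpha$ is positive on the compact set $\{x\in T:\operatorname{dist}(x,\mathcal X^*)\ge\delta\}$, so it is at least some $2\eta>0$ there. By the second inequality,

$$\operatorname{dist}(x_N^*,\mathcal X^*)\ge\delta\quad\Longrightarrow\quad\Delta_N\ge\eta.$$

Now $\Delta_N\to0$ gives (ii), and (3) gives (iii). ∎

### A.2. Proof of the Lower Bound

In our example, the best designs reveal information about the first objective only, so their integrand grows linearly. Another design reveals a little about all $M$ objectives. One sample of size about $N^{1/M}$ makes it look better.

**Proof of Theorem 4.2.**

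*The model.* On $[0,1]$, let $a(z)=1-z$ and $b(z)=(1-z)\big((2z-1)_+\big)^2$. Both are continuously differentiable, with values in $[0,1]$. For independent standard normals $\xi_m$ and a constant $\theta\in(0,1)$, set

$$f^{(1)}(z)=a(z)\,\xi_1,\qquad f^{(m)}(z)=1+\theta\, b(z)\,\xi_m\quad(2\le m\le M).$$

Take $r=0$, $\sigma=1$ and $\mathcal D=\emptyset$. (Any observations at $z=1$ give the same posterior.) Then $\psi^*=0$. Define

$$s=\frac{a}{\sqrt{1+a^2}},\qquad \tau=\frac{\theta b}{\sqrt{1+\theta^2b^2}}.$$

Both take values in $[0,1]$, $s$ is strictly decreasing, and $\tau=0$ on $[0,\frac12]$. Choose $\theta$ so small that $(1+\theta)^{M-1}s(\frac14)<s(0)$.

The updated mean (1) has first coordinate $a(z)s(x)\epsilon^{(1)}$ and remaining coordinates $1+\theta b(z)\tau(x)\epsilon^{(m)}$. Choosing the single design $z=0$ bounds $G$ from below, and enclosing all boxes in one box bounds it from above:

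$$s(x)\,\epsilon^{(1)}_+\ \le\ G(x,\epsilon)\ \le\ s(x)\,\epsilon^{(1)}_+\prod_{m=2}^M\big(1+\theta\tau(x)|\epsilon^{(m)}|\big). \tag{5}$$

Choosing $z=\frac34$ instead gives a constant $c_0>0$ such that

$$G(\tfrac34,\epsilon)\ge c_0\prod_{m=1}^M\epsilon^{(m)}\qquad\text{for all }\epsilon\in[0,\infty)^M. \tag{6}$$

*The true maximizers.* Let $\kappa=\mathbb E\,\epsilon_+^{(1)}=(2\pi)^{-1/2}<\frac12$. For $x\ge\frac14$, the bounds (5), independence, and $\mathbb E|\epsilon^{(m)}|\le1$ give

$$\alpha(x)\le\kappa\, s(\tfrac14)(1+\theta)^{M-1}<\kappa\, s(0)\le\alpha(0).$$

Hence $\mathcal X^*\subset[0,\frac14)$.

*The sample maximizers.* Since $M\ge2$, we can fix $A\ge1$ with $c_0A^M>A+2$. Put $R=AN^{1/M}$, and consider the event

$$E_N=\big\{\epsilon_1\in[R,R+1]^M\big\}\cap\Big\{\sum_{i=2}^N\big(\epsilon_i^{(1)}\big)_+\le N\Big\}.$$

On $E_N$, the bound (6) and $G\ge0$ give $\hat\alpha_N(\frac34)\ge c_0A^M$. For $x\le\frac12$, the bound (5) gives

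$$\hat\alpha_N(x)\le\frac{R+1+N}{N}\le A+2.$$

So on $E_N$ every maximizer of $\hat\alpha_N$ exceeds $\frac12$, and is at distance at least $\frac14$ from $\mathcal X^*$.

The two events defining $E_N$ are independent, and the second has probability at least $\frac12$ by Markov's inequality. Since $R+1\le(A+1)N^{1/M}$,

$$\mathbb P(E_N)\ge\tfrac12(2\pi)^{-M/2}e^{-M(R+1)^2/2}\ge e^{-CN^{2/M}}$$

for a constant $C$. When $M\ge3$, this exceeds any bound $Ke^{-cN}$ for large $N$. ∎

## B. Singular Predictive Covariances

This appendix is not used above. Without noise, $V(x)$ can be singular and (1) is undefined. The natural extension is $S(z,x)=K_{\mathcal D}(z,x)(V(x)^+)^{1/2}$, where $V^+$ is the pseudoinverse. This can be discontinuous in $x$. Daulton et al. (2023, footnote 15) suggest that such points can be ignored because they form a null set. We show that part (i) survives, while parts (ii) and (iii) need an additional hypothesis.

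**Proposition B.1.** *With this extension, let $\alpha^*=\sup_T\alpha$, and suppose that the maximizers $x_N^*$ exist. Then (3) and Theorem 4.1(i) hold. Parts (ii) and (iii) hold if $\mathcal X^*\neq\emptyset$ and*

$$\sup\{\alpha(x):\operatorname{dist}(x,\mathcal X^*)\ge\delta\}<\alpha^*\quad\text{for every }\delta>0.$$

*Without this separation condition they can fail, even for a linear kernel.*

*Proof.* Each entry of $S(z,x)$ is the posterior covariance of some $f^{(m)}(z)$ with a variable that does not depend on $z$ and has variance at most one. By Cauchy–Schwarz and the continuity of $K_{\mathcal D}$, the functions $S(\cdot,x)$ are uniformly bounded and equicontinuous. By Arzelà–Ascoli, their closure $T'$ in the supremum norm is compact.

Regard (2) as a function of $(S,\epsilon)\in T'\times\mathbb R^k$. The proofs of Lemma A.1 and of (3) apply with $T'$ in place of $T$. The positive claims then follow from (4) as before.

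For the failure, take $M=1$, $q=1$, $r=0$, $\mathcal D=\emptyset$, no noise, zero mean, and kernel $\langle z,z'\rangle$. Let $\mathcal X\subset\mathbb R^2$ consist of the points $v=(1,1)$, $v'=(-1,1)$ and $e=(\frac12,0)$, together with the circle of radius $\frac14$ centered at $(0,-\frac14)$. The nonzero points of this circle realize every direction with negative second coordinate, and no other.

Put $g(u)=\max_{z\in\mathcal X}\langle z,u\rangle\ge0$. Then $G(0,\cdot)=0$, and for $x\ne0$,

$$G(x,\epsilon)=g(u)\,\epsilon_++g(-u)\,(-\epsilon)_+,\qquad u=x/|x|.$$

Thus $\alpha(x)$ is proportional to the width of $\mathcal X$ in direction $u$. The diameter of $\mathcal X$ is attained only by the pair $v,v'$, so the width is largest only for horizontal $u$. Hence $\mathcal X^*=\{e\}$. Sample maximizers exist, because the only limiting direction not realized in $\mathcal X$ is $(-1,0)$, which gives the same value as $e$.

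Let $P$ and $Q$ be the sample means of $(\epsilon_i)_+$ and $(-\epsilon_i)_+$. By symmetry, $Q>P$ with probability $\frac12$. In that case $w=Pv-Qv'=(P+Q,\,P-Q)$ is the direction of some point $x$ on the circle, and

$$\hat\alpha_N(x)\ge\Big\langle Pv-Qv',\frac{w}{|w|}\Big\rangle=|w|>P+Q=\hat\alpha_N(e).$$

All other points of $\mathcal X$ are farther than $\frac14$ from $e$. So $\mathbb P\big(\operatorname{dist}(x_N^*,\mathcal X^*)\ge\frac14\big)\ge\frac12$ for every $N$, and both (ii) and (iii) fail. ∎
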